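# ONE REFLECTION SUFFICES: A SHORT PROOF OF THE STOPPING THEOREM FOR SEQUENTIAL CONSENSUS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential Consensus Policy Optimization (SCPO) samples answers from a language model until a Dirichlet posterior is confident about the modal answer. Its main theorem bounds the stopping time, the risk of accepting a non-modal answer, and the expected number of rollouts. The original proof needs three separate analytic arguments about the Dirichlet law, and it treats late stopping and wrong acceptance separately. We replace the three arguments by one inequality between the winning probabilities of two coordinates, proved by reflecting and shifting a single integral. Together with Hoeffding's inequality it gives one tail bound, of which late stopping and wrong acceptance are two special cases. We recover the whole theorem, for every positive prior and with the same constants, under a slightly weaker hypothesis.

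## 1 INTRODUCTION

Test-time reinforcement learning trains a language model on its own majority votes (Zuo et al., 2025). Each vote costs a rollout, so it pays to stop voting early. SCPO (Anonymous, 2027) stops when a Monte Carlo estimate of some answer's *winner confidence*, its posterior probability of being the mode, passes a threshold. Theorem 4.3 of that paper, its main theorem, shows that this rule stops early and accepts the mode when the mode is well separated from its rivals.

The analytic work in that proof lies in passing from Dirichlet parameters to winner confidences. To show that the mode eventually scores highly, it represents the posterior by Gamma variables, optimizes a Chernoff bound, and then bounds the resulting entropy by a quadratic. That estimate is too weak near a tie to show that a trailing answer scores at most $1/2$. A further argument with Beta densities is therefore needed, followed by its own concentration estimate.

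Both tasks become one if we compare a rival's confidence with the leader's confidence instead of with $1$. If the Dirichlet parameters satisfy $\beta_i\ge\beta_j$, then the winner confidences satisfy

$$q_j\le \exp\Big(-\frac{(\beta_i-\beta_j)^2}{2(\beta_i+\beta_j)}\Big)\,q_i .$$

This is an equality at a tie, and it has the required Gaussian decay away from one.

Our contributions are the following:

- We prove this inequality directly from the Dirichlet density. The only calculus estimate used is $\tanh y\le y$ for $y\ge0$.
- We deduce one tail bound that controls both late stopping and earlier wrong crossings.
- We obtain the full stopping theorem, and its confidence term improves at no extra cost. Hoeffding's inequality is the only result quoted without proof.

## 2 RELATED WORK

**Adaptive sampling and sequential mode estimation.** Aggarwal et al. (2023) use Dirichlet and Beta posteriors to stop self-consistency early. Anand Jain et al. (2022), Cordero-Encinar & Duncan (2025), and Ota et al. (2026) certify the mode with martingale tests, and Huang et al. (2026) study Bayesian stopping under informative priors. These guarantees concern other stopping rules. The only earlier proof we know of the theorem below is that of Anonymous (2027). We keep its probability model, its union bound for the simulation error, and its treatment of the budget cap. Applying Hoeffding's inequality to vote margins is standard, and it is done both there and by Cordero-Encinar & Duncan (2025).

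**Beta tails and density comparison.** The entropy bound in the original proof is a case of an inequality of Dümbgen (1998). Marchal & Arbel (2017) obtain sub-Gaussian Beta tails through a differential equation. Closest to our method, Henzi & Dümbgen (2023, Section 4) write a Beta density with both shapes above one as a Gaussian times a factor that is monotone on each side of the mode. We use such a factorization on the familiar logit scale, where it holds for all positive shapes and the factor is even. Reflection alone is how Anonymous (2027, Lemma C.1) orders two coordinates. What we add is a shift after the reflection, so that the same comparison also yields the exponential rate. We have not found the resulting inequality in earlier work.

## 3 THE SCPO STOPPING RULE

**Problem Setup.** We consider one visit to one prompt. All probabilities and expectations are conditional on the pre-visit history $\mathcal H$, which we drop from the notation. The history fixes a prior $\boldsymbol\alpha\in(0,\infty)^m$ with $m\ge2$, an answer distribution $\boldsymbol p$ on $\{1,\dots,m\}$, and all parameters below. We assume that $\boldsymbol p$ has a unique mode $\star$, and we call each $j\ne\star$ a *rival*. Put $\Delta_j=p_\star-p_j$ and $\Delta_{\min}=\min_{j\ne\star}\Delta_j$.

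The answers $a_1,\dots,a_{N_{\max}}$ are i.i.d. with law $\boldsymbol p$. After $u$ answers, the posterior parameters are

$$\beta_k(u)=\alpha_k+\#\{r\le u:a_r=k\}.$$

**Estimating Winner Confidence.** For $\boldsymbol U\sim\mathrm{Dirichlet}(\boldsymbol\beta(u))$, let $q_k(u)$ be the probability that $U_k$ exceeds every other coordinate. Ties have probability zero, so $\sum_kq_k(u)=1$. The estimate $\widehat q_k(u)$ is the fraction of $B$ independent posterior draws in which coordinate $k$ is largest.

**Adaptive Stopping Rule.** Checks take place at the times $\mathcal T\subseteq\{N_{\min},\dots,N_{\max}\}$, where $N_{\min}\ge1$. Let $K=|\mathcal T|$ and $K_t=|\{u\in\mathcal T:u\le t\}|$. For $\gamma\in(1/2,1)$ and $\delta_{\rm MC}\in(0,1)$, set

$$\varepsilon_{\rm MC}=\sqrt{\frac{\log(2mK/\delta_{\rm MC})}{2B}},\qquad \widehat\tau=\inf\Big\{u\in\mathcal T:\max_k\widehat q_k(u)\ge\gamma+\varepsilon_{\rm MC}\Big\},$$

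with $\inf\emptyset=\infty$. When $\widehat\tau<\infty$, the accepted label $\widehat L$ maximizes $\widehat q_k(\widehat\tau)$. The number of rollouts used is $\widehat T=\min\{\widehat\tau,N_{\max}\}$. In the analysis, answers and estimates are defined at every check, including those after $\widehat\tau$.

## 4 THEORETICAL ANALYSIS

Section 4.1 compares winner confidences, first for fixed parameters and then for random rollouts. Section 4.2 states the stopping theorem. Section 4.3 sets the two proofs side by side.

### 4.1 Comparing winner confidences

**Lemma 4.1** (Winner odds). *Let $\boldsymbol U\sim\mathrm{Dirichlet}(\boldsymbol\beta)$ with $\boldsymbol\beta\in(0,\infty)^m$, and let $q_k=\mathbb P(U_k>\max_{l\ne k}U_l)$. If $i\ne j$ and $\beta_i\ge\beta_j$, then*

$$q_j\le \exp\Big(-\frac{(\beta_i-\beta_j)^2}{2(\beta_i+\beta_j)}\Big)\,q_i. \tag{1}$$

For a rival $j$, the mean of the lead $\beta_\star(u)-\beta_j(u)$ and an upper bound on the mass $\beta_\star(u)+\beta_j(u)$ are, respectively,

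$$g_j(u)=\alpha_\star-\alpha_j+u\Delta_j,\qquad s_j(u)=\alpha_\star+\alpha_j+u.$$

**Proposition 4.2** (One tail bound for both errors). *For every check $u$, rival $j$, and $\ell\ge0$,*

$$\mathbb P\big(q_j(u)>e^{-\ell}q_\star(u)\big)\le\exp\bigg(-\frac{\big[g_j(u)-\sqrt{2s_j(u)\ell}\,\big]_+^2}{2u}\bigg). \tag{2}$$

*Remark* 4.3. With $\ell>0$, (2) bounds the chance that a rival is still strong enough to delay stopping. With $\ell=0$, it bounds the chance that a rival outscores the mode. Appendix A proves both statements above.

### 4.2 Stopping, mode-correct acceptance, and rollout cost

Assume $\overline\gamma:=\gamma+2\varepsilon_{\rm MC}<1$. For $\delta\in(0,1)$, put

$$\ell_\delta=\log\frac{m-1}{\delta},\qquad \ell_\gamma=\log\frac{m-1}{1-\overline\gamma},\qquad \lambda=\log\frac{(m-1)\overline\gamma}{1-\overline\gamma}.$$

Since $1/2<\overline\gamma<1$, we have $0<\lambda<\ell_\gamma$.

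**Theorem 4.4** (Stopping theorem). *Fix $t\in\mathcal T$ in advance. Let $\mathcal W_t$ be the event that $q_j(u)\ge\gamma$ for some rival $j$ and some check $u\le t$, and let $\rho\ge\mathbb P(\mathcal W_t)$. Suppose that every rival satisfies*

$$\alpha_\star-\alpha_j+t\Delta_j\ \ge\ \sqrt{2t\ell_\delta}+\sqrt{2(\alpha_\star+\alpha_j+t)\,\ell_\gamma}. \tag{3}$$

*Then the following hold.*

*(i) Stopping:* $\mathbb P(\widehat\tau\le t)\ge1-\delta-\delta_{\rm MC}$.

*(ii) Mode-correct acceptance:* $\mathbb P(\widehat\tau\le t,\ \widehat L=\star)\ge[1-\delta-\delta_{\rm MC}-\rho]_+$. *If $\boldsymbol\alpha=\alpha_0\mathbf 1$, one may take*

$$\rho=\min\big\{1,\ (m-1)K_t\,e^{-N_{\min}\Delta_{\min}^2/2}\big\}.$$

*(iii) Expected rollouts:* $\mathbb E\widehat T\le t+\min\{1,\delta+\delta_{\rm MC}\}(N_{\max}-t)$.

*All three conclusions remain true if $\ell_\gamma$ in (3) is replaced by the smaller number $\lambda$.*

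*Remark* 4.5. Without its last sentence, this is Theorem 4.3 of Anonymous (2027). Part (ii) allows $\rho=\mathbb P(\mathcal W_t)$, so any sharper bound on wrong crossings can be inserted. That paper's general certificate, its Equation 7, allows any almost-sure bound on $\beta_\star(t)+\beta_j(t)$. This is covered too: the first $t$ answers all equal $\star$ with positive probability, so every such bound is at least $s_j(t)$. The proof is in Appendix B.

### 4.3 Comparison with the original proof

We compare with the shortest route to the theorem through the original paper. Its martingale and dynamic-programming refinements are not needed on that route, so we do not count their absence as a saving.

| Task | Anonymous (2027) | This note |
|---|---|---|
| A large lead gives high confidence | Gamma representation and optimized Chernoff bound (Eq. 24), then an entropy inequality (Eq. 25) | Lemma 4.1 |
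| A trailing answer cannot cross $\gamma$ | Separate Beta density comparison (Eq. 26) | The same inequality |
| The lead is large at time $t$ | Concentration of counts (Eqs. 27–29) | Proposition 4.2 |
| Earlier wrong crossings are rare | A second concentration argument (Corollary C.5) | Its case $\ell=0$ |
| Simulation error and budget cap | Union bound and pathwise bound | Unchanged |

## 5 LIMITATIONS AND CONCLUSION

The SCPO stopping theorem follows from one comparison of winner confidences and Hoeffding's inequality. Because the comparison is relative, it serves both near a tie and far from one.

Like the original, the result concerns the mode of a fixed distribution on finitely many answers, and that mode need not be the correct answer. We do not revisit the optional threshold-sensitive estimates of $\mathbb P(\mathcal W_t)$ in Anonymous (2027), or its separate analysis of memory under policy drift. Theorem 4.4 can be substituted wherever that paper uses its main theorem.

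## AI USE STATEMENT

This note, including its proofs, was written by an AI system.

## REPRODUCIBILITY STATEMENT

Sections 3 and 4 state all assumptions, and Appendices A and B contain complete proofs. No claim depends on an experiment or a numerical computation.

---

The appendix has two parts:

- Appendix A proves Lemma 4.1 and Proposition 4.2.
- Appendix B proves Theorem 4.4.

Both use Hoeffding's inequality (Hoeffding, 1963, Theorem 2): if $Z$ is a sum of $n$ independent variables, each confined to an interval of length $L$, then for $x\ge0$ each of $\mathbb P(Z\ge\mathbb EZ+x)$ and $\mathbb P(Z\le\mathbb EZ-x)$ is at most $e^{-2x^2/(nL^2)}$.

## A WINNER ODDS

### A.1 Fixed parameters

*Proof of Lemma 4.1.* Put $s=\beta_i+\beta_j$ and $c=(\beta_i-\beta_j)/s\ge0$. We must show that $q_j\le e^{-sc^2/2}q_i$.

**Pass to the logit scale.** Condition on the coordinates other than $i$ and $j$, if there are any. This fixes $U_i+U_j$, and the Dirichlet density shows that $X=U_i/(U_i+U_j)$ has density proportional to $x^{\beta_i-1}(1-x)^{\beta_j-1}$. Write $X=e^Y/(2\cosh Y)$. Since $dx=2x(1-x)\,dy$, the density of $Y$ is proportional to $e^{scy}(\cosh y)^{-s}$, and hence to

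$$f(y)=w(y)\,e^{-s(y-c)^2/2},\qquad w(y)=\big(e^{y^2/2}/\cosh y\big)^s .$$

The weight $w$ is even. It increases on $[0,\infty)$, because $(\log w)'(y)=s(y-\tanh y)\ge0$ there.

**Reflect and shift.** For $y\ge0$ we have $(y+c)^2\ge y^2+c^2$, so

$$f(-y)=w(y)\,e^{-s(y+c)^2/2}\le w(y+c)\,e^{-sy^2/2}\,e^{-sc^2/2}=e^{-sc^2/2}f(y+c). \tag{4}$$

The sign of $Y$ decides which of $U_i,U_j$ is larger, and the larger one increases continuously with $|Y|$. So there is an $h\in[0,\infty]$, depending only on the conditioned coordinates, such that $i$ wins exactly when $Y>h$ and $j$ wins exactly when $Y<-h$. Integrating (4) over $y>h$ gives

$$\int_{-\infty}^{-h}f\ \le\ e^{-sc^2/2}\int_{h+c}^\infty f\ \le\ e^{-sc^2/2}\int_h^\infty f .$$

Divide by $\int_{\mathbb R}f$ and average over the conditioned coordinates. □

### A.2 Random rollouts

*Proof of Proposition 4.2.* Let $D=\beta_\star(u)-\beta_j(u)$. If $D\ge\sqrt{2s_j(u)\ell}$, then (1) gives $q_j(u)\le e^{-\ell}q_\star(u)$. The probability in (2) is therefore at most $\mathbb P\big(D<\sqrt{2s_j(u)\ell}\big)$. Now $D$ has mean $g_j(u)$, and it is a constant plus the sum of the $u$ independent variables $\mathbf 1\{a_r=\star\}-\mathbf 1\{a_r=j\}\in[-1,1]$. Hoeffding's inequality gives (2) when the bracket there is positive. Otherwise the right side of (2) equals $1$. □

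## B POSTERIOR STOPPING

*Proof of Theorem 4.4.* We assume only the weaker hypothesis, namely $g_j(t)-\sqrt{2s_j(t)\lambda}\ge\sqrt{2t\ell_\delta}$ for every rival $j$.

**Define one good event.** Let $\mathcal G$ be the event that

- $q_j(t)\le e^{-\lambda}q_\star(t)$ for every rival $j$, and
- $|\widehat q_k(u)-q_k(u)|\le\varepsilon_{\rm MC}$ for every answer $k$ and check $u$.

Apply (2) with $\ell=\lambda$ to the first condition. For the second, condition on the answers and apply Hoeffding's inequality to $\widehat q_k(u)$, an average of $B$ independent indicators with mean $q_k(u)$. This gives

$$\mathbb P(\mathcal G^c)\le(m-1)e^{-\ell_\delta}+2mKe^{-2B\varepsilon_{\rm MC}^2}=\delta+\delta_{\rm MC}.$$

**Read off the three conclusions.** On $\mathcal G$,

$$1=\sum_kq_k(t)\le\big(1+(m-1)e^{-\lambda}\big)\,q_\star(t)=q_\star(t)/\overline\gamma .$$

Hence $\widehat q_\star(t)\ge\overline\gamma-\varepsilon_{\rm MC}=\gamma+\varepsilon_{\rm MC}$, so $\widehat\tau\le t$. This proves (i). On $\mathcal G$ we also have $q_{\widehat L}(\widehat\tau)\ge\widehat q_{\widehat L}(\widehat\tau)-\varepsilon_{\rm MC}\ge\gamma$, so $\widehat L=\star$ on $\mathcal G\setminus\mathcal W_t$. This proves the inequality in (ii). Taking expectations in $\widehat T\le t+(N_{\max}-t)\mathbf 1_{\mathcal G^c}$ proves (iii).

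**Set $\ell=0$.** Since $\gamma>1/2$, a rival with $q_j(u)\ge\gamma$ has $q_j(u)>q_\star(u)$. For every prior, (2) with $\ell=0$ therefore gives

$$\mathbb P(\mathcal W_t)\le\sum_{u\in\mathcal T,\ u\le t}\ \sum_{j\ne\star}e^{-[g_j(u)]_+^2/(2u)}.$$

If $\boldsymbol\alpha=\alpha_0\mathbf 1$, then $g_j(u)=u\Delta_j$, and each of the $(m-1)K_t$ terms is at most $e^{-N_{\min}\Delta_{\min}^2/2}$. This completes (ii). □
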